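# MS-ASVRG: Sum-of-Square-Roots Acceleration without a Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated proximal SVRG (ASVRG) stores a few vectors, and with weighted sampling its oracle complexity depends on the average of the smoothness constants $L_i$. The best known complexity depends instead on the average of the $\sqrt{L_i}$ and can be smaller by a factor of $\sqrt n$. For general components it has required a table of $n$ vectors. We show that the table is unnecessary. We give a multi-snapshot version of ASVRG in which each group of components has its own epoch length. With $k$ snapshots its complexity is within a factor $\mathcal O(n^{1/(2k)})$ of the best known one, so $\lceil\log_4 n\rceil+3$ vectors attain that complexity. The method also covers non-strongly convex and non-smooth objectives. We then prove that in exact arithmetic five vectors, manipulated only by linear combinations and oracle calls, attain the same complexity up to $n^{o(1)}$ and logarithmic factors.

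## 1. Introduction

We study composite finite-sum problems of the form

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x)=\frac1n\sum_{i=1}^nf_i(x)+g(x),\tag{1}$$

where $f_i$ is convex and $L_i$-smooth, and $g$ is convex with an available proximal operator. SVRG (Johnson and Zhang, 2013) and Prox-SVRG (Xiao and Zhang, 2014) converge linearly when $F$ is $\mu$-strongly convex, and they need only one snapshot $\tilde x$ for all components. Katyusha (Allen-Zhu, 2018) accelerates them. MiG (Zhou, Shang and Cheng, 2018) and ASVRG (Shang et al., 2018) do so with a single auxiliary variable $y$, by evaluating gradients at

$$x=\tilde x+\omega(y-\tilde x).\tag{2}$$

With sampling probabilities proportional to $L_i$, ASVRG has oracle complexity $\mathcal O((n+\sqrt{nL_{\rm avg}/\mu})\log(1/\varepsilon))$, where $L_{\rm avg}=\frac1n\sum_iL_i$. This matches the lower bound of Woodworth and Srebro (2016) for ill-conditioned problems with equal constants. Later variants also keep a single snapshot (Song et al., 2020; Li, 2021; Liu et al., 2026).

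For unequal constants one can do better. Let

$$\Lambda:=\sum_{i=1}^n\sqrt{L_i/n},\qquad\text{so that}\qquad\sqrt{L_{\rm avg}}\le\Lambda\le\sqrt{nL_{\rm avg}}.\tag{3}$$

Square-root sampling was developed for accelerated coordinate descent (Allen-Zhu et al., 2016; Nesterov and Stich, 2017). Jin, Sidford and Tian (2022) obtained the complexity $\widetilde{\mathcal O}(n+\Lambda/\sqrt\mu)$ for general smooth finite sums. Their primal-dual method, like accelerated SAGA (Zhou et al., 2019), keeps one auxiliary point per component. For linear models such a table reduces to $n$ scalars. In general it occupies $nd$ numbers, which is the cost that SVRG was designed to avoid.

This raises a question about the design of ASVRG. *Is the gap between $\sqrt{nL_{\rm avg}}$ and $\Lambda$ the price of having so few variables?*

**Our Contributions.** We show that it is not. Table 1 summarizes the results.

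- We propose multi-snapshot ASVRG (MS-ASVRG). With $k+3$ vectors its oracle complexity is $\mathcal O((n+n^{1/(2k)}\Lambda/\sqrt\mu)\log(1/\varepsilon))$. Thus $\mathcal O(\log n)$ vectors give the complexity for which $\Theta(n)$ vectors were previously used.
- With $\mathcal O(\log n)$ vectors we obtain the corresponding improvement for non-strongly convex and non-smooth objectives. For $G_i$-Lipschitz components, the factor $\sqrt nG$ in the bounds of ASVRG becomes $\frac1n(\sum_iG_i^{2/3})^{3/2}$.
- For fixed $k$, the bound above loses a power of $n$ however the groups are chosen. A second, recursive method avoids this loss. In exact arithmetic it needs only five vectors, because each recursive call borrows its caller's vectors and then restores them.

**Table 1.** Storage and oracle complexity for smooth strongly convex problems. Logarithms of the accuracy and of the condition number are omitted.

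| Method | Stored vectors | Oracle complexity |
|---|---|---|
| Prox-SVRG | $\mathcal O(1)$ | $n+L_{\rm avg}/\mu$ |
| Katyusha, ASVRG | $\mathcal O(1)$ | $n+\sqrt{nL_{\rm avg}/\mu}$ |
| Jin et al. (2022) | $\Theta(n)$ | $n+\Lambda/\sqrt\mu$ |
| Corollary 5, any $k$ | $k+3$ | $n+n^{1/(2k)}\Lambda/\sqrt\mu$ |
| Corollary 5 | $\lceil\log_4n\rceil+3$ | $n+\Lambda/\sqrt\mu$ |
| Theorem 8 | $5$ | $n^{o(1)}(n+\Lambda/\sqrt\mu)$ |

Several snapshots have been used before, without acceleration, in $k$-SVRG (Raj and Stich, 2018) and in nested variance reduction (Zhou, Xu and Gu, 2018). Evaluating a smoother term less often is the idea of gradient sliding, which Lan and Ouyang (2022) developed for two smooth terms. Section 5 credits the further tools that it uses.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{prox}_{\eta g}(z)=\arg\min_x\{g(x)+\frac1{2\eta}\|x-z\|^2\}$. The function $g$ is proper, closed and convex, and $F$ has a minimizer $x^\star$. The starting point $x^0$ lies in $\operatorname{dom}g$. Following Shang et al. (2018), we set $C_1=\|x^0-x^\star\|$ and $C_2=F(x^0)-F(x^\star)$. We take $n\ge3$ and $\varepsilon\le C_2/2$, and call $x$ an $\varepsilon$-suboptimal solution if $\mathbb E[F(x)]-F(x^\star)\le\varepsilon$.

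**Assumption 1.** Each $f_i$ is convex and $L_i$-smooth. The constants are known and ordered so that $L_1\ge\dots\ge L_n>0$.

**Assumption 2.** $F$ is $\mu$-strongly convex.

Let $\lambda_i=\sqrt{L_i/n}$, so that $\Lambda=\sum_i\lambda_i$ and $L_{\rm avg}=\sum_i\lambda_i^2$. For differentiable $h$, let $B_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. If $h$ is convex and $K$-smooth, then (Nesterov, 2004, Theorem 2.1.5)

$$\frac1{2K}\|\nabla h(x)-\nabla h(y)\|^2\le B_h(x,y)\le\frac K2\|x-y\|^2.\tag{4}$$

We count storage in the following model. It is in the spirit of the oblivious linear methods of Arjevani and Shamir (2016) and of lifting in Ryu (2020).

**Definition 1.** A *$q$-vector method* has registers $r_1,\dots,r_q\in\mathbb R^d$, each initialized to $x^0$ or $0$. It executes instructions of the form

$$r_a\leftarrow\sum_c\alpha_cr_c+\alpha_0\,\mathcal A\Big(\sum_c\gamma_cr_c\Big),$$

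where $\mathcal A$ is some $\nabla f_i$ or $\mathrm{prox}_{\eta g}$. An instruction with $\alpha_0\neq0$ counts as one oracle call. The instruction sequence is drawn in advance, from a distribution that depends only on the problem constants and the target accuracy.

Such a method cannot inspect coordinates or digits. ASVRG is a 4-vector method: it stores $y$, the snapshot, the full gradient and a running average.

## 3. Multi-Snapshot ASVRG

### 3.1 Snapshots as Delayed Copies of One Average

A component with a large $L_i$ needs a recent snapshot. In ASVRG, refreshing the snapshot for that component forces a refresh for all the others. We therefore partition the indices into non-empty groups $\mathcal P=\{I_1,\dots,I_k\}$ and give group $j$ its own snapshot $\tilde x_j$ and epoch length $m_j$.

All groups share one sequence $y_t$. During a stage of $T$ steps they also share the running average

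$$\bar x_t=\frac{T\bar x_0+y_1+\dots+y_t}{T+t}.\tag{5}$$

Suppose an epoch of group $j$ consists of the steps $a<t\le c$. We take $\tilde x_j=\bar x_a$ and $\omega_j=(c-a)/(T+c)$. Then (5) gives

$$\bar x_c=\frac1{c-a}\sum_{t=a+1}^c\big[\tilde x_j+\omega_j(y_t-\tilde x_j)\big].\tag{6}$$

So each group sees the momentum rule (2) and the uniformly averaged snapshot of ASVRG. Although their epoch lengths differ, all groups finish the stage at the same point $\bar x_T$.

### 3.2 Sampling Probabilities and Epoch Lengths

Let $n_j=|I_j|$, $\phi_j=\frac1n\sum_{i\in I_j}f_i$ and $K_j=\frac1n\sum_{i\in I_j}L_i$. We set

$$\Lambda_{\mathcal P}=\sum_{j=1}^k\sqrt{n_jK_j},\qquad\pi_j=\frac{\sqrt{n_jK_j}}{\Lambda_{\mathcal P}},\qquad m_j=\Big\lceil\frac{n_j}{\pi_j}\Big\rceil,\qquad p_i=\frac{\pi_jL_i}{nK_j}\quad(i\in I_j).\tag{7}$$

**Algorithm 1** (one stage of MS-ASVRG)

**Input:** $\bar x_0\in\operatorname{dom}g$, $y_0$, the stage length $T$ and the step size $\eta$.

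For $t=1,\dots,T$:

1. For each $j$ such that $m_j$ divides $t-1$, let $c=\min\{t-1+m_j,T\}$ and set $\tilde x_j=\bar x_{t-1}$ and $\omega_j=\frac{c-t+1}{T+c}$. Update $\tilde v=\sum_l\nabla\phi_l(\tilde x_l)$ accordingly.
2. Draw $i$ with probability $p_i$, and let $j$ be its group.
3. $v_t=\dfrac{\nabla f_i\big(\tilde x_j+\omega_j(y_{t-1}-\tilde x_j)\big)-\nabla f_i(\tilde x_j)}{np_i}+\tilde v$.
4. $y_t=\mathrm{prox}_{\eta g}(y_{t-1}-\eta v_t)$ and $\bar x_t=\bar x_{t-1}+\frac{y_t-\bar x_{t-1}}{T+t}$.

**Output:** $(\bar x_T,y_T)$.

To update $\tilde v$, we recompute and subtract the old group gradient, overwrite the snapshot, and add the new group gradient. The terms of $v_t$ can be applied to $y$ one at a time. Hence Algorithm 1 is a $(k+3)$-vector method, with registers $y,\bar x,\tilde v,\tilde x_1,\dots,\tilde x_k$.

After its first epoch, group $j$ is refreshed at most $T\pi_j/n_j$ times, at a cost of $2n_j$ gradients each. A stage therefore uses at most $n+4T$ component gradients and $T$ proximal steps.

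### 3.3 Choice of the Groups

A single group gives $\Lambda_{\mathcal P}=\sqrt{nL_{\rm avg}}$, and $n$ singletons give $\Lambda_{\mathcal P}=\Lambda$. Groups of geometrically increasing size close most of this gap.

**Proposition 2.** *Let $k\ge1$.*

*(a) There is a partition into at most $k$ groups with $\Lambda_{\mathcal P}\le(1+n^{1/(2k)})\Lambda$.*

*(b) If $L_i=n/i^2$, then $\Lambda\le1+\log n$, while every partition into at most $k$ groups has $\Lambda_{\mathcal P}\ge n^{1/(2k)}/8$.*

## 4. Convergence Analysis

The results of this section follow from one inequality. All proofs are in the appendices.

**Lemma 3.** *Under Assumption 1, if $\eta\le T/(6\Lambda_{\mathcal P}^2)$, then for every $u\in\operatorname{dom}g$ Algorithm 1 satisfies*

$$\mathbb E[F(\bar x_T)]-F(u)\le\frac12\big[F(\bar x_0)-F(u)\big]+\frac{\|y_0-u\|^2-\mathbb E\|y_T-u\|^2}{4\eta T}.$$

We write $(x^s,y^s)$ for the output of stage $s$, with $y^0=x^0$.

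### 4.1 Analysis for Strongly Convex Objectives

**Theorem 4.** *Let Assumptions 1 and 2 hold. Run stage $s$ from $\bar x_0=y_0=x^{s-1}$ with $T=\lceil\Lambda_{\mathcal P}\sqrt{12/\mu}\,\rceil$ and $\eta=T/(6\Lambda_{\mathcal P}^2)$. Then*

$$\mathbb E[F(x^s)]-F(x^\star)\le(3/4)^sC_2.$$

**Corollary 5.** *For every $k\ge1$, MS-ASVRG finds an $\varepsilon$-suboptimal solution with at most $k+3$ vectors and oracle complexity*

$$\mathcal O\Big(\Big(n+n^{\frac1{2k}}\sum_{i=1}^n\sqrt{\frac{L_i}{n\mu}}\Big)\log\frac{C_2}\varepsilon\Big).$$

*For $k=\lceil\log_4n\rceil$ one has $\Lambda_{\mathcal P}\le3\Lambda$, and the complexity is $\mathcal O((n+\Lambda/\sqrt\mu)\log(C_2/\varepsilon))$.*

For example, ten snapshots suffice for $n=10^6$. When $L_i=n/i^2$, the term that depends on $\mu$ improves from $\sqrt{n/\mu}$ for ASVRG to $(\log n)/\sqrt\mu$.

**Remark 6.** One may instead group components whose constants differ by a factor of at most 4. Then $\pi_j/n_j$ and $p_i$ are both at most $2\lambda_i/\Lambda_{\mathcal P}$ for $i\in I_j$. In each stage of Theorem 4, every individual $f_i$ is then queried $\mathcal O(1+\sqrt{L_i/(n\mu)})$ times in expectation. This is a sliding guarantee for $n$ terms with an absolute constant.

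### 4.2 Analysis for Non-Strongly Convex Objectives

Here we carry $y$ from one stage to the next and let the stages grow geometrically, as Allen-Zhu and Yuan (2016) do with epochs.

**Theorem 7.** *Let Assumption 1 hold and let $\nu>0$. Run stage $s$ from $(x^{s-1},y^{s-1})$ with $T_s=\lceil2^{s/2}\nu\Lambda_{\mathcal P}\rceil$ and $\eta_s=2^s\nu^2/(6T_s)$. Then for every $u\in\operatorname{dom}g$,*

$$\mathbb E[F(x^S)]-F(u)\le2^{-S}\Big[F(x^0)-F(u)+\frac3{2\nu^2}\|x^0-u\|^2\Big].$$

*With $\nu=C_1/\sqrt{C_2}$ and $\lceil\log_4n\rceil+3$ vectors, the oracle complexity is $\mathcal O\big(n\log(C_2/\varepsilon)+C_1\Lambda/\sqrt\varepsilon\big)$.*

Upper bounds on $C_1$ and $C_2$ may be used in place of their values.

## 5. A Method with Five Vectors

Proposition 2(b) might suggest that constant storage always costs a power of $n$. In the model of Definition 1 this is false.

**Theorem 8.** *Let Assumptions 1 and 2 hold, and let $\kappa=L_{\rm avg}/\mu$. There is a 5-vector method that finds an $\varepsilon$-suboptimal solution with at most*

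$$e^{\mathcal O(\sqrt{\log n\,\log\log n})}\Big(n+\sum_{i=1}^n\sqrt{\frac{L_i}{n\mu}}\Big)\log(2+\kappa)\,\log\frac{C_2}\varepsilon$$

*oracle calls.*

Algorithm 1 may read any of its snapshots at any step. We first replace it by a recursive method in which a call never reads the snapshots of its callers. We then let all levels of the recursion share the same registers.

### 5.1 Recursive ASVRG

Each level keeps the components with the largest constants and subsamples the rest. This pattern follows recursive preconditioning for linear systems (Spielman and Teng, 2014). Define

$$\rho=\big\lceil e^{\sqrt{\log n\log\log n}}\big\rceil,\qquad J=\lceil\log_\rho n\rceil,\qquad b_l=\rho^l,\qquad\tau_l=\frac{10\Lambda^2}{b_l^2},\qquad\sigma_l=\sum_{l'=l}^{J-1}\tau_{l'}.$$

For $0\le l\le J$, a *level-$l$ problem* is to minimize

$$\Phi(x)=\sum_r\varphi_r(x)+g(x)+\frac{\sigma_l}2\|x\|^2+\langle w,x\rangle.\tag{8}$$

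Each term has the form $\varphi_r=cf_i$ with $c>0$ and is assigned the constant $\ell_r=cL_i$. These constants sum to $L_{\rm avg}$. At level $J$ the terms are $f_1/n,\dots,f_n/n$ and $w=0$, so that $\Phi=F$. At a level $l<J$ there are $2b_l$ terms, and the first $b_l$ of them are $f_1/n,\dots,f_{b_l}/n$.

Let $l\ge1$, $b=b_{l-1}$ and $\tau=\tau_{l-1}$. The *tail* of (8) is $\phi=\sum_{r>b}\varphi_r$. Since $\lambda_{b+1}\le\Lambda/b$, its total constant satisfies

$$\bar L:=\sum_{r>b}\ell_r=\sum_{i>b}\lambda_i^2\le\frac{\Lambda^2}b=\frac{b\tau}{10}.\tag{9}$$

To subsample the tail, draw $r_1,\dots,r_b>b$ independently with probabilities $\ell_r/\bar L$, and let

$$\hat\phi=\sum_{a=1}^b\frac{\bar L}{b\,\ell_{r_a}}\varphi_{r_a}.$$

Replacing $\phi$ by these $b$ terms preserves the sum of the constants, so it yields the terms of a level-$(l-1)$ problem.

The remaining parameters are

$$\omega_l=\frac1\rho\ \ (1\le l<J),\qquad\omega_J=\min\Big\{\frac12,\sqrt{\frac\mu{\tau_{J-1}}}\Big\},\qquad N_l=\Big\lceil\frac{12}{\omega_l}\Big\rceil,$$

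$$Q_l=\lceil\log_2(100n^3N_{l+1}^2)\rceil\ \ (l<J),\qquad Q_J=\lceil\log_2(2C_2/\varepsilon)\rceil.$$

**Algorithm 2** ($\mathrm{Solve}_l(X,w)$, for a given list of terms)

Perform $Q_l$ rounds and return $X$.

If $l=0$, a round is

$$w\leftarrow w+\textstyle\sum_r\nabla\varphi_r(X);\qquad Y\leftarrow\mathrm{prox}_{g/\sigma_0}(-w/\sigma_0);\qquad w\leftarrow w-\sum_r\nabla\varphi_r(X);\qquad X\leftarrow Y.$$

If $l\ge1$, a round sets $Z\leftarrow X$, draws $N'$ uniformly from $\{0,\dots,N_l-1\}$, and repeats the following $N'$ times with a fresh subsample $\hat\phi$:

1. $w\leftarrow w+\nabla\phi(X)-\nabla\hat\phi(X)-\tau_{l-1}Z$.
2. $Y\leftarrow\mathrm{Solve}_{l-1}(X,w)$, with $\phi$ replaced by $\hat\phi$. This line changes only $Y$.
3. $w\leftarrow w-\nabla\phi(X)+\nabla\hat\phi(X)+\tau_{l-1}Z$.
4. $Z\leftarrow Y+(1-\omega_l)(Y-X)$, and then $X\leftarrow Y$.

Here $X$ is the snapshot and $Z$ is the point (2). Lines 1–4 form an ASVRG epoch that consists of one implicit mini-batch step. We analyze this step by algorithmic stability (Shalev-Shwartz et al., 2010), as Wang et al. (2017) do for minibatch-prox.

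**Lemma 9.** *For every level-$l$ problem and every $X\in\operatorname{dom}g$,*

$$\mathbb E[\Phi(\mathrm{Solve}_l(X,w))]-\min\Phi\le2^{-Q_l}\big[\Phi(X)-\min\Phi\big].$$

*Moreover, $\mathrm{Solve}_J$ makes $\mathcal O\big(Q_J(n+\Lambda/\sqrt\mu)\,\rho\prod_{l<J}(13Q_l)\big)$ oracle calls.*

### 5.2 Sharing the Registers

As written, Algorithm 2 needs new vectors at every level. Consider, however, an assignment $P\leftarrow\Psi$ in which $\Psi$ does not depend on the register $P$. For small $\beta>0$ it is close to

$$P\leftarrow\beta P+(1-\beta)\Psi,\tag{10}$$

and (10) is undone by the same instruction with $1/\beta$ in place of $\beta$. A call can therefore work in occupied registers, record its answer, and run backwards to restore their contents.

Running a computation backwards is due to Bennett (1973). The reuse of occupied registers comes from Ben-Or and Cleve (1992) and from catalytic computation (Buhrman et al., 2014). Small parameters are used to save registers in algebraic complexity (Bringmann et al., 2018), and Maclaurin et al. (2015) reverse momentum iterations to save memory. The next lemma applies these ideas to nonlinear oracles.

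Fix the random choices of a call to $\mathrm{Solve}_l$ and of all its nested calls. A state $s=(X,Y,Z,O,w)$ is *at rest* for this call if $X=Y=Z=O$ and this point minimizes (8).

**Lemma 10.** *For $\alpha\in\mathbb R$, let $\mathsf T_\alpha$ be the map that performs $O\leftarrow\alpha O+(1-\alpha)\mathrm{Solve}_l(X,w)$ and changes nothing else. For every $\delta>0$ there is an instruction sequence $\mathsf P$ on these five registers such that*

$$\|\mathsf P(s)-\mathsf T_\alpha(s)\|\le\delta\|s-s^\circ\|$$

*for every instance, every state $s$ and every rest state $s^\circ$. It makes at most $2^{l+1}$ times as many oracle calls as $\mathrm{Solve}_l$, regardless of $\delta$.*

**Remark 11.** Theorem 8 counts vectors in exact arithmetic. The parameters $\beta$ become extremely small at deep levels, so the theorem gives no saving in bits and is not intended for floating-point use. It shows that Definition 1 admits no lower bound forcing a polynomial loss at constant storage. Algorithm 1 is the method meant for practice.

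## 6. Non-Smooth Settings

Now let each $f_i$ be convex and $G_i$-Lipschitz, with an available proximal operator. Its Moreau envelope $f_i^{\delta_i}(x)=\min_y\{f_i(y)+\frac{\delta_i}2\|x-y\|^2\}$ is $\delta_i$-smooth, and its gradient costs one proximal call. It also satisfies $0\le f_i-f_i^{\delta_i}\le G_i^2/(2\delta_i)$ (see Property 1 of Shang et al., 2018).

We choose $\delta_i$ proportional to $G_i^{4/3}$. In the strongly convex case we reduce the smoothing error from stage to stage, following Allen-Zhu and Hazan (2016).

**Corollary 12.** *Let $\Gamma=\frac1n\big(\sum_iG_i^{2/3}\big)^{3/2}$. Applied to the envelopes with $\lceil\log_4n\rceil+3$ vectors, MS-ASVRG has oracle complexity*

$$\mathcal O\Big(n\log\frac{C_2}\varepsilon+\frac\Gamma{\sqrt{\mu\varepsilon}}\Big)\ \text{ under Assumption 2},\qquad\mathcal O\Big(n\log\frac{C_2}\varepsilon+\frac{C_1\Gamma}\varepsilon\Big)\ \text{ without it}.$$

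For equal constants $\Gamma=\sqrt nG$, which recovers the bounds of Katyusha and ASVRG. In general $\Gamma$ is at most $\sqrt n$ times the average of the $G_i$, and it can be smaller than that by a factor approaching $\sqrt n$.

## 7. Conclusions

The sum-of-square-roots complexity does not require one vector per component. Logarithmically many delayed copies of the ASVRG average attain it, and in exact arithmetic five vectors attain it up to subpolynomial and logarithmic factors.

Two questions remain open. One is whether constantly many vectors can attain it up to a constant factor. The other is whether the factor $n^{1/(2k)}$ is necessary for numerically stable methods. Proposition 2(b) limits only our bound and does not settle this. We have not evaluated the methods experimentally.

## Appendix A. Proof of Proposition 2

(a) Let $r=n^{1/k}$ and $I_j=\{i:r^{j-1}\le i<r^j\}$. Add $n$ to $I_k$ and discard empty groups. As a function of $\lambda=(\lambda_i)$, the quantity $\Lambda_{\mathcal P}=\sum_j\sqrt{n_j}\,\|\lambda_{I_j}\|$ is a norm.

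Evaluate this norm at the indicator vector $\mathbf 1_m$ of $\{1,\dots,m\}$, and let $I_j$ be the group containing $m$. The earlier groups contribute at most $m$, and the later groups contribute nothing. Since $n_j\le r^j\le rm$, the group $I_j$ contributes at most $\sqrt r\,m$.

With $\lambda_{n+1}=0$ we have $\lambda=\sum_m(\lambda_m-\lambda_{m+1})\mathbf 1_m$, and the coefficients are non-negative. The triangle inequality gives

$$\Lambda_{\mathcal P}\le(1+\sqrt r)\sum_m(\lambda_m-\lambda_{m+1})\,m=(1+\sqrt r)\Lambda.$$

(b) Here $\lambda_i=1/i$, so $\Lambda\le1+\log n$. Let $s_j=\sqrt{K_j/n_j}$, and let $j(i)$ denote the group of $i$. Then

$$\Lambda_{\mathcal P}=\sum_{i=1}^n\frac1{2i}\Big(is_{j(i)}+\frac1{is_{j(i)}}\Big).$$

The open intervals of radius $(\log n)/(2k)$ around the points $\log(1/s_j)$ cannot cover $[0,\log n]$. Hence some real $m\in[1,n]$ satisfies $\max\{ms_j,1/(ms_j)\}\ge n^{1/(2k)}$ for all $j$.

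For each integer $i\in[m/2,m]$, the expression in parentheses is at least $n^{1/(2k)}/2$. There are at least $\lfloor m\rfloor/2$ such integers, so their reciprocals sum to at least $1/2$. The bound follows. ∎

## Appendix B. Proof of Lemma 3

Every momentum parameter satisfies $\omega_j\le1/2$ and $\omega_j\le m_j/T\le2n_j/(\pi_jT)$. Since $n_jK_j=\pi_j^2\Lambda_{\mathcal P}^2$, the condition on $\eta$ gives

$$3\eta K_j\omega_j\le\pi_j.\tag{11}$$

Consider step $t$, and let $\tilde x_j$ and $\omega_j$ denote the values in force at that step. Define

$$d_t=y_t-y_{t-1},\qquad x_{j,t}=\tilde x_j+\omega_j(y_{t-1}-\tilde x_j),\qquad B_{j,t}=B_{\phi_j}(\tilde x_j,x_{j,t}).$$

**One group.** Let $A$ be the linearization of $\phi_j$ at $x_{j,t}$. Since $\phi_j$ is $K_j$-smooth,

$$\phi_j\big(\tilde x_j+\omega_j(y_t-\tilde x_j)\big)\le(1-\omega_j)A(\tilde x_j)+\omega_jA(y_t)+\frac{K_j\omega_j^2}2\|d_t\|^2.$$

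We have $A(\tilde x_j)=\phi_j(\tilde x_j)-B_{j,t}$ and $A(y_t)\le\phi_j(u)+\langle\nabla\phi_j(x_{j,t}),y_t-u\rangle$. Divide by $\omega_j$ and sum over an epoch $a<t\le c$. By (6), Jensen's inequality and $1-\omega_j\ge1/2$,

$$(T+c)\phi_j(\bar x_c)-(T+a)\phi_j(\bar x_a)\le\sum_{t=a+1}^c\Big[\phi_j(u)+\langle\nabla\phi_j(x_{j,t}),y_t-u\rangle+\frac{K_j\omega_j}2\|d_t\|^2-\frac{B_{j,t}}{2\omega_j}\Big].$$

**All groups.** The left side telescopes over the epochs of group $j$. We sum over $j$ and add $2Tg(\bar x_T)\le Tg(\bar x_0)+\sum_tg(y_t)$, which follows from (5). Write $\bar v_t=\sum_j\nabla\phi_j(x_{j,t})$. By (11), $\sum_jK_j\omega_j\le1/(3\eta)$, and so

$$2TF(\bar x_T)-TF(\bar x_0)\le\sum_{t=1}^T\Big[f(u)+g(y_t)+\langle\bar v_t,y_t-u\rangle+\frac{\|d_t\|^2}{6\eta}-\sum_j\frac{B_{j,t}}{2\omega_j}\Big].\tag{12}$$

**The stochastic step.** Let $\mathbb E_t$ condition on the steps before $t$. Then $\mathbb E_tv_t=\bar v_t$. By (4), (7) and (11),

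$$\mathbb E_t\|v_t-\bar v_t\|^2\le\sum_j\sum_{i\in I_j}\frac{2L_i}{n^2p_i}B_{f_i}(\tilde x_j,x_{j,t})=\sum_j\frac{2K_j}{\pi_j}B_{j,t}\le\frac2{3\eta}\sum_j\frac{B_{j,t}}{\omega_j}.$$

Young's inequality gives $\langle\bar v_t-v_t,d_t\rangle\le\frac{3\eta}4\|\bar v_t-v_t\|^2+\frac1{3\eta}\|d_t\|^2$. Therefore

$$\mathbb E_t\langle\bar v_t-v_t,y_t-u\rangle=\mathbb E_t\langle\bar v_t-v_t,d_t\rangle\le\sum_j\frac{B_{j,t}}{2\omega_j}+\frac{\mathbb E_t\|d_t\|^2}{3\eta}.\tag{13}$$

Optimality of $y_t$ in the proximal step gives

$$\langle v_t,y_t-u\rangle+g(y_t)\le g(u)+\frac{\|y_{t-1}-u\|^2-\|y_t-u\|^2-\|d_t\|^2}{2\eta}.\tag{14}$$

Take expectations in (12) and insert (13) and (14). The terms in $B_{j,t}$ and $\|d_t\|^2$ cancel, which leaves

$$2T\,\mathbb E[F(\bar x_T)]-TF(\bar x_0)\le TF(u)+\frac{\|y_0-u\|^2-\mathbb E\|y_T-u\|^2}{2\eta}.$$

Dividing by $2T$ proves the lemma. ∎

## Appendix C. Consequences of Lemma 3

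**Proof of Theorem 4 and Corollary 5.** We have $1/(4\eta T)=3\Lambda_{\mathcal P}^2/(2T^2)\le\mu/8$. Strong convexity gives $\frac\mu8\|x^{s-1}-x^\star\|^2\le\frac14[F(x^{s-1})-F(x^\star)]$. Lemma 3 with $u=x^\star$ now yields the factor $3/4$. A stage costs $\mathcal O(n+T)$ oracle calls, and Proposition 2(a) bounds $T$. ∎

**Proof of Theorem 7.** The parameters satisfy $\eta_s\le T_s/(6\Lambda_{\mathcal P}^2)$ and $2^s/(4\eta_sT_s)=3/(2\nu^2)$. Multiply Lemma 3 for stage $s$ by $2^s$ and sum over $s$. Both the function values and the distances telescope, which proves the inequality.

For $u=x^\star$ and the stated $\nu$, its right side is $\frac522^{-S}C_2$. Take $S=\lceil\log_2(5C_2/(2\varepsilon))\rceil$. Then $\sum_sT_s=\mathcal O(S+C_1\Lambda_{\mathcal P}/\sqrt\varepsilon)$, and $\Lambda_{\mathcal P}\le3\Lambda$. ∎

**Proof of Corollary 12.** For $\zeta>0$, set $\delta_i=G_i^{4/3}\big(\sum_rG_r^{2/3}\big)/(2n\zeta)$. The smoothed objective $F_\zeta$ satisfies $F_\zeta\le F\le F_\zeta+\zeta$, and its constant (3) equals $\Gamma/\sqrt{2\zeta}$.

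Under Assumption 2, apply stage $s$ of Theorem 4 to $F_{\zeta_s}$ with $\zeta_s=\frac18(\frac78)^{s-1}C_2$. Let $\Delta_s=\mathbb E[F(x^s)]-F(x^\star)$. Lemma 3 with $u=x^\star$ and the strong convexity of $F$ give $\Delta_s\le\frac34\Delta_{s-1}+\zeta_s$. Hence $\Delta_s\le(\frac78)^sC_2$. The stage lengths are $\mathcal O(1+\Gamma/\sqrt{\mu\zeta_s})$, and summing the geometric series gives the first bound.

Without Assumption 2, apply Theorem 7 to $F_{\varepsilon/2}$ with $u=x^\star$ and $\nu=C_1/\sqrt{C_2}$. This gives $\Delta_S\le\varepsilon/2+\frac522^{-S}C_2$, and the second bound follows. ∎

## Appendix D. Proof of Lemma 9

Let $p$ minimize $\Phi$, and let $\Delta(x)=\Phi(x)-\Phi(p)$. We show by induction on $l$ that each round halves $\Delta$ in expectation.

**Level 0.** The function $\varphi=\sum_r\varphi_r$ is $L_{\rm avg}$-smooth, and $L_{\rm avg}\le\Lambda^2\le\sigma_0/10$. The point $Y$ minimizes the $\sigma_0$-strongly convex function $\Phi-B_\varphi(\cdot,X)$, which lies below $\Phi$. Therefore

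$$\Delta(Y)\le-\frac{\sigma_0}2\|Y-p\|^2+\frac{\sigma_0}{20}\|Y-X\|^2\le\frac{\sigma_0}{10}\|X-p\|^2\le\frac15\Delta(X).$$

**Level $l\ge1$.** Write $b=b_{l-1}$, $\tau=\tau_{l-1}$, $\omega=\omega_l\le1/2$ and $N=N_l$. By the choice of $\omega$, the function $\Phi$ is $\tau\omega^2$-strongly convex. Condition on the values $(X,Z)$ before line 1. For $r>b$, define

$$h_r=\frac{\bar L}{\ell_r}B_{\varphi_r}(\cdot,X),\qquad h=\mathbb E[h_{r_1}]=B_\phi(\cdot,X),\qquad\hat h=\frac1b\sum_{a=1}^bh_{r_a}.$$

These functions are convex, non-negative and $\bar L$-smooth. They vanish at $X$ together with their gradients. The function $\Phi-h$ is convex, because subtracting $h$ replaces $\phi$ by its linearization.

Let $\hat\Phi=\Phi-h+\hat h$. Up to an additive constant, the objective passed to $\mathrm{Solve}_{l-1}$ is

$$\Phi'=\hat\Phi+\frac\tau2\|\cdot-Z\|^2.$$

Let $\xi$ be its exact minimizer. Finally, put

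$$u=(1-\omega)X+\omega p,\qquad\mathcal V=\Delta(X)+\frac\tau2\|Z-u\|^2,\qquad W(x)=\Delta(x)+\frac\tau2\|x-u\|^2.$$

After line 4, the new value of the potential $\mathcal V$ is exactly $W(Y)$.

**Step 1: stability.** Let $\xi^-$ minimize the $\tau$-strongly convex function $\Phi'-h_{r_1}/b$. The vector $-\nabla h_{r_1}(\xi)/b$ is a subgradient of this function at $\xi$. Hence

$$\|\xi-\xi^-\|\le\frac{\|\nabla h_{r_1}(\xi)\|}{b\tau}.$$

Let $\xi'$ be the minimizer of $\Phi'$ when $r_1$ is replaced by an independent copy. The analogous bound holds for $\|\xi'-\xi^-\|$. With $V=\mathbb E\|\nabla h_{r_1}(\xi)\|^2$, it follows that $\mathbb E\|\xi-\xi'\|^2\le4V/(b\tau)^2$. By (4) and the symmetry of the samples, $V\le2\bar L\,\mathbb E[B_{\hat h}(X,\xi)]$.

The point $\xi'$ is independent of $r_1$ and has the same law as $\xi$. Smoothness, the Cauchy–Schwarz inequality and (9) therefore give

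$$\mathbb E[h(\xi)-\hat h(\xi)]=\mathbb E[h_{r_1}(\xi')-h_{r_1}(\xi)]\le\frac{2V}{b\tau}+\frac{2\bar LV}{(b\tau)^2}\le0.44\,\mathbb E[B_{\hat h}(X,\xi)].\tag{15}$$

**Step 2: the exact step.** We have $\tau(Z-\xi)\in\partial\hat\Phi(\xi)$, and $\hat\Phi-\hat h$ is convex. Hence

$$\hat\Phi(X)\ge\hat\Phi(\xi)+\tau\langle Z-\xi,X-\xi\rangle+B_{\hat h}(X,\xi),\qquad\hat\Phi(p)\ge\hat\Phi(\xi)+\tau\langle Z-\xi,p-\xi\rangle.$$

Combine these with weights $1-\omega$ and $\omega$. Since $\hat\Phi(X)=\Phi(X)$ and $2\langle Z-\xi,\xi-u\rangle\le\|Z-u\|^2-\|\xi-u\|^2$, we obtain

$$\hat\Phi(\xi)+\frac\tau2\|\xi-u\|^2\le(1-\omega)\Phi(X)+\omega\hat\Phi(p)+\frac\tau2\|Z-u\|^2-\frac12B_{\hat h}(X,\xi).$$

Take expectations, use $\mathbb E[\hat\Phi(p)]=\Phi(p)$, and add (15). This gives

$$\mathbb E[W(\xi)]\le\mathcal V-\omega\Delta(X).\tag{16}$$

**Step 3: the error of the recursive call.** Strong convexity gives $\frac\tau2\|X-u\|^2=\frac{\tau\omega^2}2\|X-p\|^2\le\Delta(X)$. Together with (16), this implies

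$$\tau\|Z-u\|^2\le2\mathcal V,\qquad\frac\tau2\|X-Z\|^2\le2\mathcal V,\qquad\tau\,\mathbb E\|\xi-X\|^2\le8\mathcal V.\tag{17}$$

Since $\Phi'(\xi)\ge\Phi(p)-h(\xi)$, the inequalities (9) and (17) yield

$$\mathbb E[\Phi'(X)-\Phi'(\xi)]\le3\mathcal V+\frac{\bar L}2\mathbb E\|\xi-X\|^2\le4b\mathcal V.$$

Let $\theta=2^{-Q_{l-1}}$ and $z=Y-\xi$. The induction hypothesis and the strong convexity of $\Phi'$ give

$$\mathbb E[\Phi'(Y)-\Phi'(\xi)]\le4b\theta\mathcal V,\qquad\tau\,\mathbb E\|z\|^2\le8b\theta\mathcal V.$$

Up to a constant, $W-\Phi'=h-\hat h+\tau\langle Z-u,\cdot\rangle$. Therefore

$$W(Y)-W(\xi)\le\Phi'(Y)-\Phi'(\xi)+2\bar L\|\xi-X\|\|z\|+\frac{\bar L}2\|z\|^2+\tau\|Z-u\|\|z\|.$$

Apply (9), (17) and the Cauchy–Schwarz inequality. Since $b\le n$ and $\theta\le1/(100n^3N^2)$,

$$\mathbb E[W(Y)-W(\xi)]\le\big(4b\theta+1.6\,b\sqrt{b\theta}+0.4\,b^2\theta+4\sqrt{b\theta}\big)\mathcal V\le10\,b^{3/2}\sqrt\theta\,\mathcal V\le\frac{\mathcal V}N.\tag{18}$$

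**Step 4: one round.** Index the repetitions of lines 1–4 by $t$, and for the analysis continue them up to $t=N$. By (16) and (18),

$$\mathbb E[\mathcal V_{t+1}]\le(1+1/N)\,\mathbb E[\mathcal V_t]-\omega\,\mathbb E[\Delta(X_t)].$$

The round starts with $Z=X$, so $\mathcal V_0\le2\Delta(X_0)$. Unrolling the recursion and using $\mathcal V_N\ge0$ gives $\omega\sum_{t<N}\mathbb E[\Delta(X_t)]\le2e\,\Delta(X_0)$. The index $N'$ is uniform and independent of the samples, and $\omega N\ge12$. Hence $\mathbb E[\Delta(X_{N'})]\le\Delta(X_0)/2$, which closes the induction.

**Cost.** Let $M_l$ be the largest number of oracle calls made by $\mathrm{Solve}_l$, and let $c_l=6\rho+M_l/b_l$. Then $M_0=5Q_0$, so $c_0\le13\rho Q_0$. Lines 1 and 3 use at most $3b_l$ gradients each, so

$$M_l\le Q_lN_l(6b_l+M_{l-1})=Q_lN_lb_{l-1}c_{l-1}.$$

For $1\le l<J$ we have $N_lb_{l-1}=12b_l$, and thus $c_l\le13Q_lc_{l-1}$. At the top level $b_{J-1}<n$, so $N_Jb_{J-1}=\mathcal O(n+\Lambda/\sqrt\mu)$. The stated bound follows. ∎

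## Appendix E. Proofs of Lemma 10 and Theorem 8

Call a map $\mathsf P$ *$\delta$-close to $\mathsf T$ at $s^\circ$* if $\|\mathsf P(s)-\mathsf T(s)\|\le\delta\|s-s^\circ\|$ for all $s$. We use two properties.

**Property 1.** *Let $\mathsf T_1,\dots,\mathsf T_M$ be $K$-Lipschitz, and let $s_m^\circ=\mathsf T_m(s^\circ_{m-1})$. If each $\mathsf P_m$ is $\delta$-close to $\mathsf T_m$ at $s^\circ_{m-1}$, then $\mathsf P_M\circ\dots\circ\mathsf P_1$ is $((K+\delta)^M-K^M)$-close to $\mathsf T_M\circ\dots\circ\mathsf T_1$ at $s_0^\circ$.*

*Proof.* Suppose the two trajectories from $s$ are within $e_{m-1}\|s-s_0^\circ\|$ of each other after $m-1$ steps. After the next step they are within $e_m\|s-s_0^\circ\|$, where $e_m=Ke_{m-1}+\delta(e_{m-1}+K^{m-1})$. Thus $e_m+K^m=(K+\delta)(e_{m-1}+K^{m-1})$, and $e_0=0$. ∎

**Property 2.** *If Algorithm 2 starts at rest with $X=p$, then every assignment to $X$, $Y$ or $Z$ writes $p$, and every nested call starts at rest.*

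*Proof.* At level 0 this is the optimality condition for (8). At a higher level, $X=Z=p$ implies $\partial\Phi'(p)=\partial\Phi(p)\ni0$. So the nested call starts at rest, and it returns $p$ by induction. ∎

**Proof of Lemma 10.** We use induction on $l$. The random choices are fixed, so the body of $\mathrm{Solve}_l$ is a finite sequence of operations on $(X,Y,Z,w)$. We regard each nested call as one exact operation. There are two kinds of operations:

- adding to $w$ a function of $X$ and $Z$;
- an assignment $P\leftarrow\Psi$, where $P\in\{X,Y,Z\}$ and $\Psi$ does not depend on $P$.

Each operation is built from linear maps, gradients and proximal maps. Its Lipschitz constant is therefore bounded in terms of the $L_i$ and the coefficients alone. For this reason, all parameter choices below are independent of the instance.

Let $\mathsf B_\beta$ be the body with every assignment replaced by (10). The original body $\mathsf B_0$ writes $Y$ and $Z$ before reading them. It thus leaves $\mathrm{Solve}_l(X,w)$ in register $X$, whatever $Y$ and $Z$ held initially.

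For $\beta>0$, the map $\mathsf B_\beta$ is invertible. Its inverse performs the operations in reverse order, with the additions negated and $\beta$ replaced by $1/\beta$. Define

$$\mathsf U_\beta=\mathsf B_\beta^{-1}\circ\big[O\leftarrow\alpha O+(1-\alpha)X\big]\circ\mathsf B_\beta.$$

The map $\mathsf B_\beta$ neither reads nor writes $O$. Hence $\mathsf U_\beta$ restores $X,Y,Z,w$ exactly.

By Property 2, a run from a rest state has $P=\Psi$ at every assignment. If $\Psi$ is $K$-Lipschitz, then (10) is $\beta(1+K)$-close to the original assignment at that state. By Property 1, we can fix $\beta>0$ so small that $\mathsf U_\beta$ is $\delta/2$-close to $\mathsf T_\alpha$ at every rest state.

If $l=0$, then $\mathsf U_\beta$ is already a sequence of instructions. It makes twice as many oracle calls as $\mathrm{Solve}_0$.

If $l\ge1$, the only operations in $\mathsf U_\beta$ that are not sequences of instructions are

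$$Y\leftarrow\alpha'Y+(1-\alpha')\,\mathrm{Solve}_{l-1}(X,w),\qquad\alpha'\in\{\beta,1/\beta\}.$$

These are the maps of the lemma at level $l-1$, with the roles of $Y$ and $O$ exchanged. When $\mathsf U_\beta$ starts at rest, Property 2 shows that each of them is applied at one of its own rest states, in both the forward and the backward pass.

By induction, we may replace each of them by a $\delta'$-close instruction sequence on the same five registers. Since $\beta$ is already fixed, Property 1 lets us choose $\delta'$ so that the resulting sequence $\mathsf P$ is $\delta/2$-close to $\mathsf U_\beta$. Then $\mathsf P$ is $\delta$-close to $\mathsf T_\alpha$.

The body is traversed twice, and each replacement costs at most $2^l$ times as much as the call it replaces. This gives the factor $2^{l+1}$. ∎

**Proof of Theorem 8.** The distribution of the random choices in $\mathrm{Solve}_J$ depends only on the problem constants, so we draw them in advance. Let $u=\mathrm{Solve}_J(x^0,0)$. By Lemma 9, $\mathbb E[F(u)]-F(x^\star)\le\varepsilon/2$.

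Apply Lemma 10 with $l=J$, $\alpha=0$ and $\delta^2=2^{-Q_J}/(4\kappa)$, and start from $(x^0,x^0,x^0,x^0,0)$. The state $(x^\star,x^\star,x^\star,x^\star,0)$ is at rest. Hence the final register $O$ satisfies $\|O-u\|\le2\delta C_1$.

Now take one proximal gradient step from $O$ with step size $1/L_{\rm avg}$, accumulating it in register $X$. This costs $n+1$ further oracle calls. The standard inequality for such a step (Beck and Teboulle, 2009, Lemma 2.3) is $F(X)\le F(u)+\frac{L_{\rm avg}}2\|O-u\|^2$. Since $C_1^2\le2C_2/\mu$,

$$F(X)\le F(u)+4\kappa\delta^2C_2\le F(u)+\frac\varepsilon2.$$

So $X$ is $\varepsilon$-suboptimal.

It remains to count oracle calls. For $l<J-1$ we have $Q_l=\mathcal O(\log n)$. By (3), $N_J=\mathcal O(1+\sqrt{n\kappa})$, so $Q_{J-1}=\mathcal O(\log n\,\log(2+\kappa))$. Lemmas 9 and 10 bound the total by

$$\rho\,\big(\mathcal O(\log n)\big)^J\Big(n+\frac\Lambda{\sqrt\mu}\Big)\log(2+\kappa)\,\log\frac{C_2}\varepsilon.$$

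Finally, $J\le1+\sqrt{\log n/\log\log n}$, so $\rho\,(\mathcal O(\log n))^J=e^{\mathcal O(\sqrt{\log n\log\log n})}$. ∎
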